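\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Kr}{\mathrm{Kr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Efin}{\mathrm{End}_{\mathrm{fin}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

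\begin{document}
\title{Cyclic monotone models for the tails of polynomials\\ in free regularly varying variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the tail exponent of every noncommutative polynomial in free self-adjoint variables whose tails are balanced and regularly varying, with indices in $(0,\infty)$. Bounded coefficients that are free from the variables are allowed. The tail of the modulus of the polynomial is again regularly varying, provided that each variable of integer index has a pure power tail. This proviso cannot be dropped.
The constants come from a tensor model. When the powers in the reduced expansion of the polynomial are square integrable, it is the model of cyclic monotone independence, and it gives a principle of one big jump governed by explicit finite matrices. Otherwise several jumps may cooperate. They are coupled by semicircular variables and are carried by the ideal that the cyclic monotone trace annihilates.
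\end{abstract}

\section{Introduction}

Cyclic monotone independence was introduced by Collins, Hasebe and Sakuma \cite{CHS}, after work of Shlyakhtenko \cite{Shl18}, to describe a few large eigenvalues in generic position with respect to a bulk. It was developed further in \cite{AHL,CDG,FH}. Collins, Leid and Sakuma \cite{CLS} identified the structure behind it. Let $\cA$ be an algebra with a tracial weight $\omega_0$, and let $I$ be the ideal that it generates in its free product with a noncommutative probability space $\cB$. Let $J\subset I$ be spanned by the reduced words with at least two letters from $\cA$. They identified $I/J$ with $\cA\otimes\Efin(\cB)$. On this quotient the cyclic monotone weight is $\omega_0\otimes\Tr$, and the monotone weight is $\omega_0\otimes\psi$ for a vector state $\psi$.

A small and dominant part of the spectrum also appears within free probability, when the variables have heavy tails. Bercovici and Pata \cite{BP} found the free domains of attraction. Hazra and Maulik \cite{HM} proved a principle of one big jump for sums of free positive variables with regularly varying tails. Ko{\l}odziejek and Szpojankowski \cite{KS} treated products, proved a free version of Breiman's lemma, and described a phase transition in the tail exponent. These works rely on the Voiculescu transform and the $S$-transform, which are tied to sums and products. For more general polynomials, the inequalities of Ricard and Xu \cite{RX} and of Junge, Parcet and Xu \cite{JPX} control $L^p$ norms for $p\geq2$. To our knowledge, there was no formula for the tail exponent of a general polynomial, and it was not known whether polynomials preserve regular variation. We answer both questions for self-adjoint variables with balanced regularly varying tails of indices in $(0,\infty)$.

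The exponent is easy to describe. Suppose that $x_i$ has index $\alpha_i$. Expand the polynomial $P$ into reduced words in the powers $x_i^p$, centered when $p<\alpha_i$. Give $x_i^p$ the weight $p/\alpha_i$. To a word whose letters have weights $g_1,\dots,g_m$ attach the number
\[
\max_j g_j\quad\text{if all }g_j\leq\tfrac12,
\qquad\qquad
\tfrac12+\sum_j\big(g_j-\tfrac12\big)_+\quad\text{otherwise}.
\]
If $\Gamma$ is the largest number that occurs, then the tail of $|P|$ is $s^{-1/\Gamma+o(1)}$. In particular, different words never cancel. The tail is regularly varying if every variable of integer index has a pure power tail, and an example shows that some condition of this kind is needed.

The constants are given by a tensor model that extends the one in \cite{CLS}. Words with one big jump live in $I/J$. Words with several jumps live in $J$, and they are responsible for the second formula above. They become visible once the second-order correction to the cyclic monotone rule is kept. This correction is semicircular, and it is a free counterpart of the Gaussian correction found in \cite{CFHLS} for matrices of finite rank.

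The plan is the following. Section \ref{sec:result} fixes the notation and states the main result (Theorem \ref{thm:main}). Section \ref{sec:model} builds the model and proves the theorem. Section \ref{sec:cyclic} derives the principle of one big jump, recovers the monotone weight by an exchange of limits, and gives examples.

\section{Notation and main result}\label{sec:result}

We refer to \cite{NS} for free probability, to \cite{BGT} for regular variation, and to \cite{FK} for measurable operators. Let $T$ be measurable with respect to a semifinite trace $\varphi$. We write $\varphi(|T|>s)$ for the trace of the spectral projection $\ind(|T|>s)$, and we put
\[
\mu_t(T)=\inf\{s\geq0:\varphi(|T|>s)\leq t\},\qquad \rank T=\varphi(|T|>0).
\]
Rank is subadditive, and the rank of a product is at most that of each factor. We call $T$ and $T'$ \emph{$\delta$-close} if $T-T'$ is the sum of an operator of norm at most $\delta$ and an operator of rank at most $\delta$. In that case the minimax principle gives
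\begin{equation}\label{eq:close}
\varphi(|T|>s+\delta)\leq\varphi(|T'|>s)+\delta .
\end{equation}
If $T$ and $T'$ are self-adjoint, the same holds without absolute values.

Let $(\cM,\tau)$ be a von Neumann algebra with a faithful normal tracial state.

\begin{defn}
A self-adjoint operator $x$ affiliated with $\cM$ is \emph{regularly varying of index} $\alpha\in(0,\infty)$ if
\begin{itemize}
\item $\tau(|x|>\lambda s)/\tau(|x|>s)\to\lambda^{-\alpha}$ as $s\to\infty$, for every $\lambda>0$;
\item its tails are balanced, that is, $\tau(x>s)/\tau(|x|>s)$ has a limit $\rho\in[0,1]$.
\end{itemize}
It has a \emph{pure power tail} if moreover $\tau(|x|>s)\sim As^{-\alpha}$ for some $A>0$.
\end{defn}

Throughout the paper, $x_1,\dots,x_k$ are regularly varying with parameters $\alpha_i,\rho_i$, and $\cB\subset\cM$ is a unital von Neumann subalgebra, possibly $\C$. We assume that $\cB,x_1,\dots,x_k$ are free. The function $m_i(t)=\mu_t(x_i)$ is regularly varying at $0$ with exponent $-1/\alpha_i$, and $\tau(|x_i|>m_i(t))\sim t$. A \emph{polynomial} is an element of the unital algebraic free product
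\[
\cP=\cB*\C[x_1]*\dots*\C[x_k],
\]
evaluated in the algebra of operators affiliated with $\cM$.

Fix a linear basis of $\cB\cap\ker\tau$ consisting of self-adjoint elements. These are the \emph{letters of colour $0$}, and they have weight $0$. The \emph{letters of colour} $i\geq1$ are
\[
y_{i,p}=x_i^p-c_{i,p}\quad(p\geq1),\qquad
c_{i,p}=\begin{cases}\tau(x_i^p)&p<\alpha_i,\\ c_i&p=\alpha_i,\\ 0&p>\alpha_i,\end{cases}
\]
with weight $g(y_{i,p})=p/\alpha_i$. Here $c=(c_i)$ is a vector of real parameters, one for each integer index. It is absent if no $\alpha_i$ is an integer. A \emph{word} is a possibly empty product of letters in which neighbours have different colours. For each $c$ the words form a basis of $\cP$. Thus every polynomial has a finite expansion
\[
P=\sum_w\lambda_w(c)\,w,
\]
and the coefficients $\lambda_w$ are polynomials in $c$.

\begin{defn}
\begin{enumerate}[\rm(1)]
\item A letter is \emph{heavy} if its weight exceeds $1/2$, and \emph{light} otherwise.
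\item Let $w=z_1\cdots z_m$ be a word. If $w$ has heavy letters, its only \emph{marking} is the set $S$ of their positions. Otherwise its markings are the singletons $S=\{j\}$ such that $z_j$ has nonzero colour.
\item We put
\[
\Gamma(w,S)=\sum_{j\in S}g(z_j)-\frac{|S|-1}{2},\qquad
\Gamma(w)=\max_S\Gamma(w,S),\qquad
\Gamma(P)=\max_{\lambda_w(0)\neq0}\Gamma(w),
\]
with $\Gamma(w)=0$ for $w\in\cB$.
\end{enumerate}
\end{defn}

A heuristic example explains this definition. Let $x,y$ be free and symmetric of index $\alpha$, and let $b\in\cB$ be self-adjoint, centered and nonzero. Let $e$ be the spectral projection of trace about $t$ on which $|x|$ is largest, so that $xe$ has size $t^{-1/\alpha}$. The cyclic monotone rule replaces $ebe$ by $0$, whereas its true size is $t^{1/2}$. Two simultaneous jumps therefore contribute $t^{-2/\alpha+1/2}$ to $xbx$. This exceeds $t^{-1/\alpha}$ exactly when $\alpha<2$. Table \ref{tab} lists a few values.

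\begin{table}[ht]
\caption{Values of $\Gamma(P)$}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$P$&$x+bxb$&$xbx$&$xy+yx$&$xyx$\\ \hline
$\alpha\geq2$&$1/\alpha$&$1/\alpha$&$1/\alpha$&$1/\alpha$\\ \hline
$\alpha<2$&$1/\alpha$&$2/\alpha-1/2$&$2/\alpha-1/2$&$3/\alpha-1$\\ \hline
\end{tabular}
\end{center}
\end{table}

We now record the slowly varying corrections. Put $\sigma_z(t)=1$ if $z$ is a square integrable light letter. Any other light letter is of the form $z=y_{i,p}$ with $2p=\alpha_i$, and we then put
\[
\sigma_z(t)=\tau\big(x_i^{2p}\ind(|x_i|\leq m_i(t))\big)^{1/2}.
\]
By Karamata's theorem \cite[Sections 1.5 and 1.6]{BGT}, $\sigma_z$ is slowly varying, and
\begin{equation}\label{eq:light}
\sqrt t\,m_i(t)^p=o(\sigma_z(t))\qquad\text{for every light letter }z=y_{i,p}.
\end{equation}
For a marked word with $z_j=y_{i_j,p_j}$ for $j\in S$, define
\[
\Lambda_{w,S}(t)=t^{-1/2}\prod_{j\in S}\sqrt t\,m_{i_j}(t)^{p_j}\prod_{j\notin S}\sigma_{z_j}(t).
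\]
This function is regularly varying at $0$ with exponent $-\Gamma(w,S)$. Finally, put
\begin{equation}\label{eq:Lambda}
c_i(t)=\tau\big(x_i^{\alpha_i}\ind(|x_i|\leq m_i(t))\big),\qquad
\Lambda(t)=\max_{(w,S)}|\lambda_w(c(t))|\,\Lambda_{w,S}(t).
\end{equation}

\begin{thm}\label{thm:main}
Let $\cB,x_1,\dots,x_k$ be free, with $x_i$ regularly varying of index $\alpha_i\in(0,\infty)$. Let $P\in\cP\setminus\cB$ and $\Gamma=\Gamma(P)$.
\begin{enumerate}[\rm(1)]
\item The ratio $\mu_t(P)/\Lambda(t)$ stays between two positive constants as $t\to0$. Moreover,
\[
\tau(|P|>s)=s^{-1/\Gamma+o(1)}\qquad(s\to\infty).
\]
\item If every $x_i$ of integer index has a pure power tail, then the function $s\mapsto\tau(|P|>s)$ is regularly varying with exponent $-1/\Gamma$.
\item If all tails are pure powers and no index is an integer, then $s^{1/\Gamma}\tau(|P|>s)$ has a limit in $(0,\infty)$. If in addition $P=P^*$, then $s^{1/\Gamma}\tau(\pm P>s)$ converges for both signs. The limits are given by \eqref{eq:constants} below.
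\end{enumerate}
\end{thm}

The proof occupies Section \ref{sec:model}. We first check that the parameter $c$ does not affect the exponent.

\begin{lem}\label{lem:centering}
If $\lambda_w\not\equiv0$, then $\Gamma(w)\leq\Gamma$. There is a word with $\Gamma(w)=\Gamma$ for which $\lambda_w$ is a nonzero constant. Consequently $\Lambda(t)=t^{-\Gamma+o(1)}$, and the terms of \eqref{eq:Lambda} with $\Gamma(w,S)<\Gamma$ are $o(\Lambda(t))$.
\end{lem}

\begin{proof}
For the moment, allow each occurrence of a letter of weight $1$ to carry its own constant. Changing the constant of one such letter $y$ in $w=w'yw''$ changes $w$ by a multiple of $w'w''$. If the two adjacent letters of $w'$ and $w''$ have the same colour, their product is a combination of $1$ and of letters whose weight is at most the sum of their weights. The term coming from $1$ is reduced again in the same way. So $w'w''$ is a combination of words $v$ obtained from $w$ by deleting $y$, possibly deleting other letters, and merging at most one pair.

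Put $E(w)=\sum_j(g(z_j)-1/2)_+$. Deleting $y$ lowers $E$ by $1/2$, and one merger raises it by at most $1/2$. Hence
\[
\Gamma(v)\leq\tfrac12+E(v)\leq\tfrac12+E(w)=\Gamma(w).
\]
By induction on the length, a word $w$ formed with the parameter $0$ equals the same word formed with $c$, plus a combination of shorter words $v$ with $\Gamma(v)\leq\Gamma(w)$. This proves the first assertion. For the second, take a longest word with $\lambda_w(0)\neq0$ and $\Gamma(w)=\Gamma$. The rest follows because $|c(t)|$ is bounded by a slowly varying function.
\end{proof}

\section{Tail model}\label{sec:model}

We study $P/\Lambda(t)$ under the trace $\tau_t=\tau/t$, which plays the role of the non-normalized trace of a large matrix.

\subsection{An estimate for alternating products}

Let $\kappa$ denote free cumulants and $\Kr$ the Kreweras complement. Recall that $|\pi|+|\Kr(\pi)|=q+1$ for $\pi\in NC(q)$. If $\{z_j\}$ and $\{a_j\}$ are free bounded families, then \cite[Theorem 14.4]{NS} can be written, for any $t>0$, as
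\begin{equation}\label{eq:NS}
\tau_t(z_1a_1\cdots z_qa_q)=\sum_{\pi\in NC(q)}\ \prod_{V\in\pi}t^{|V|-1}\kappa_{|V|}(z_j:j\in V)\prod_{V\in\Kr(\pi)}\tau_t\Big(\prod_{j\in V}a_j\Big).
\end{equation}
For $0<t\leq1$ put
\[
\tn{z}_t=\max\big(\sqrt t\,\|z\|,\ \|z\|_2,\ |\tau(z)|/\sqrt t\big).
\]
A product is \emph{alternating} if its factors lie in free subalgebras, with neighbours in different ones. The next lemma is a variant of the inequalities in \cite{RX}. We include the proof because we use it again.

\begin{lem}\label{lem:norm}
An alternating product of bounded elements satisfies
\begin{equation}\label{eq:norm1}
\|z_1\cdots z_m\|\leq64^m\,t^{-1/2}\prod_j\tn{z_j}_t .
\end{equation}
If the factors are centered, then
\begin{equation}\label{eq:norm2}
\|z_1\cdots z_m\|\leq64^m\max_j\|z_j\|\prod_{l\neq j}\|z_l\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Suppose that all factors satisfy $\tn{z}_t\leq1$. By H\"older's inequality, a moment of $q$ factors has modulus at most $t^{1-q/2}$; for $q=1$ this is part of the definition. By M\"obius inversion, a free cumulant of $q$ factors has modulus at most $16^qt^{1-q/2}$. It differs from the corresponding moment by $O(t^{2-q/2})$.

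Concatenate $r$ alternating products with $N$ factors in total. The trace is the sum of $\kappa_\pi$ over those $\pi\in NC(N)$ whose blocks each stay in one subalgebra. A singleton of $\Kr(\pi)$ corresponds to two cyclic neighbours in the same block of $\pi$. This can happen only at the $r$ junctions. Hence $|\Kr(\pi)|\leq(N+r)/2$, and
\begin{equation}\label{eq:count}
|\pi|-N/2\geq1-r/2,\qquad |\kappa_\pi|\leq16^Nt^{|\pi|-N/2}\leq16^Nt^{1-r/2}.
\end{equation}
The trace is therefore at most $64^Nt^{1-r/2}$ in modulus. Apply this to $(w^*w)^q$ with $w=z_1\cdots z_m$, take the $2q$-th root, and let $q\to\infty$. This gives \eqref{eq:norm1}. For \eqref{eq:norm2}, normalize $\|z_j\|_2=1$ and take $t^{-1/2}=\max_j\|z_j\|$.
\end{proof}

\subsection{Setup}

\emph{The jumps.} Let $\Omega$ be the disjoint union of $k$ copies $\Omega_i$ of $\R\setminus\{0\}$. Let $\xi_i$ be the coordinate on $\Omega_i$, extended by zero. Define a measure $\nu$ on $\Omega$ by
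\[
\nu(\xi_i>s)=\rho_is^{-\alpha_i},\qquad\nu(\xi_i<-s)=(1-\rho_i)s^{-\alpha_i}\qquad(s>0).
\]
On each $\Omega_i$, the function $\ell=|\xi_i|^{-\alpha_i}$ is distributed as Lebesgue measure on $(0,\infty)$, independently of the sign of $\xi_i$. Put $X_i=x_i/m_i(t)$. As $t\to0$,
\begin{equation}\label{eq:vague}
\tau_t(f(X_i))\to\int f(\xi_i)\,d\nu
\end{equation}
for every bounded piecewise continuous $f$ that vanishes near $0$. By Karamata's theorem, \eqref{eq:vague} also holds for $f(s)=s^p\ind(|s|\leq\ep)$ if $p>\alpha_i$, and for $f(s)=s^p\ind(|s|>\ep)$ if $p<\alpha_i$. Hence the limits
\begin{equation}\label{eq:d}
d_{i,p}=\lim_{t\to0}\frac{\tau\big(x_i^p\ind(|x_i|\leq m_i(t))\big)-c_{i,p}}{t\,m_i(t)^p}
\end{equation}
exist. They equal $\alpha_i(\rho_i+(-1)^p(1-\rho_i))/(p-\alpha_i)$ for $p\neq\alpha_i$, and $0$ for $p=\alpha_i$ and $c=c(t)$.

Until the end of Section \ref{sec:nocancel} we allow, more generally, any real functions $c_i(t)$ for which the limits \eqref{eq:d} exist and are finite. We call such a centering \emph{admissible}. Lemma \ref{lem:centering} remains valid for it.

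\emph{The bulk.} Put $H_0=L^2(\cB)\ominus\C$ and $H_i=(L^2(W^*(x_i))\ominus\C)\oplus\C\zeta_i$, where $\zeta_i=\zeta_i^*$ is an additional unit vector. Let
\[
\cF=\C1\oplus\bigoplus_{m\geq1}\ \bigoplus_{i_1\neq i_2\neq\dots\neq i_m}H_{i_1}\otimes\dots\otimes H_{i_m}.
\]
The conjugation $u\mapsto u^*$ reverses tensors and takes adjoints. The bilinear form $(u,u')=\langle u,u'^*\rangle$ extends $\tau(uu')$.

A light letter of colour $i$ defines a vector of $H_i$: the letter itself if it is square integrable, and $\zeta_i$ otherwise. A word in light letters thus defines a vector of $\cF$, which we denote by the same symbol. These vectors are linearly independent.

Let $\Theta(u,u')\in\Efin(\cF)$ be the operator $h\mapsto(u',h)u$, and let $\psi$ be the vector state of $1$. On vectors from $L^2(\cM)$ we recover the rules of \cite{CLS}:
\[
\Tr\,\Theta(u,u')=\tau(u'u),\qquad\psi(\Theta(u,u'))=\tau(u)\tau(u').
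\]

\emph{The coupling.} Let $s_{ij}(u)$, for $1\leq i,j\leq k$ and $u\in\cF$, be a centered semicircular family, linear in $u$, with
\[
s_{ij}(u)^*=s_{ji}(u^*),\qquad\kappa_2\big(s_{ij}(u),s_{i'j'}(u')\big)=\delta_{ji'}\delta_{ij'}(u,u').
\]
Then $\|s_{ij}(u)\|\leq2\|u\|$. For $T\geq1$, the set $\Omega^T=\{\ell\leq T\}$ has measure $kT$. Let $\cN_T$ be the free product of $L^\infty(\Omega^T,\nu/kT)$ with the von Neumann algebra of this family. Let $\omega$ be $kT$ times its tracial state, and put $G_{ij}(u)=\sqrt{kT}\,s_{ij}(u)$.

Apply \eqref{eq:NS} in $\cN_T$ with $t=1/kT$. It shows that the joint $\omega$-moments of functions $f$ and of elements $fG_{ij}(u)f'$ do not depend on $T$, as long as the functions are supported in $\Omega^T$. So the algebras $\cN_T$ form an inductive system with non-unital trace preserving embeddings. Let $(\cN,\omega)$ be the semifinite von Neumann algebra generated by their union in the GNS representation. It is a semifinite form of a construction in \cite{Shl99}.

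For a bounded function $f$ supported in some $\Omega^T$, put $\tn f=\max(\|f\|_\infty,\|f\|_{L^2(\nu)},|\int f\,d\nu|)$. Inequality \eqref{eq:norm1} with $t=1/kT$ gives
\begin{equation}\label{eq:modelnorm}
\|f_1G_{i_1i_2}(u_1)f_2\cdots G_{i_{n-1}i_n}(u_{n-1})f_n\|\leq C_n\prod_j\|u_j\|\prod_j\tn{f_j},
\end{equation}
with $C_n$ independent of $T$.

\emph{The model of a marked word.} For $0<\ep\leq1/2$ and $R\geq1$ put
\[
f_{i,p}=\xi_i^p\,\ind(\ep<|\xi_i|\leq R)+\beta\,\ind(\ep/2<|\xi_i|\leq\ep),
\]
where $\beta$ is determined by $\int_{|\xi_i|\leq1}f_{i,p}\,d\nu=d_{i,p}$. Direct integration gives $\beta=O(\ep^p)$ if $p\neq\alpha_i$, and $\beta=O(\ep^p\log(1/\ep))$ if $p=\alpha_i$.

Write a marked word as
\[
w=u_0\,y_{i_1,p_1}\,u_1\cdots y_{i_n,p_n}\,u_n,
\]
where the displayed letters are the marked ones. The $u_j$ are possibly empty words in light letters. Define
\begin{equation}\label{eq:chi}
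\chi^{R,\ep}(w,S)=f_{i_1,p_1}G_{i_1i_2}(u_1)f_{i_2,p_2}\cdots G_{i_{n-1}i_n}(u_{n-1})f_{i_n,p_n}\otimes\Theta(u_0,u_n)\ \in\ \cN\otimes\Efin(\cF).
\end{equation}

As $\ep\to0$, the function $f_{i,p}$ converges uniformly and its integral is constant. For a heavy letter it also converges in $L^2(\nu)$. If $n\geq2$, all marked letters are heavy. So \eqref{eq:chi} converges in norm as $\ep\to0$, by \eqref{eq:modelnorm} if $n\geq2$ and trivially if $n=1$.

Increasing $R$ changes \eqref{eq:chi} by an operator of rank at most $\sum_jR^{-\alpha_{i_j}}$. Such a bound passes to limits in measure. Therefore
\[
\chi(w,S)=\lim_{R\to\infty}\lim_{\ep\to0}\chi^{R,\ep}(w,S)
\]
exists in measure for $\omega\otimes\Tr$. For any $\delta>0$, it is $\delta$-close to $\chi^{R,\ep}(w,S)$ if $R$ is large and then $\ep$ is small. For $n=1$ we simply have $\chi(w,S)=\xi_{i_1}^{p_1}\otimes\Theta(u_0,u_1)$.

\subsection{A tensor model for the tail}

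\begin{thm}\label{thm:model}
Let $P\in\cP\setminus\cB$. Let $t\to0$ along a sequence for which the limits
\[
\theta_{w,S}=\lim\lambda_w(c(t))\Lambda_{w,S}(t)/\Lambda(t)
\]
exist, and put $\widehat P=\sum\theta_{w,S}\,\chi(w,S)$. Then
\[
\tau_t\big(|P|>s\Lambda(t)\big)\to(\omega\otimes\Tr)\big(|\widehat P|>s\big)<\infty
\]
at every continuity point $s>0$ of the right-hand side. If $P=P^*$, then $\widehat P$ is self-adjoint, and the same holds with $\pm P,\pm\widehat P$ in place of $|P|,|\widehat P|$.
\end{thm}

Every sequence $t\to0$ has a subsequence of this kind, and $\max|\theta_{w,S}|=1$.

\begin{proof}
Limits in $t$ are taken with $R$ and $\ep$ fixed. We write $\eta(\ep)$ for quantities that do not depend on $R$ or $t$ and tend to $0$ with $\ep$.

\emph{Step 1: truncation.} Fix a letter $y=y_{i,p}$, and write $m=m_i(t)$ and $X=X_i$. Decompose $y/m^p=a+a'+a''$, where
\begin{align*}
a&=X^p\ind(\ep<|X|\leq R)+\beta_t\ind(\ep/2<|X|\leq\ep),\\
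a'&=X^p\ind(|X|\leq\ep)-\beta_t\ind(\ep/2<|X|\leq\ep)-c_{i,p}/m^p,\\
a''&=X^p\ind(|X|>R),
\end{align*}
and $\beta_t$ is chosen so that $\tau(a')=0$. By \eqref{eq:vague} and \eqref{eq:d}, $\beta_t\to\beta$. Also $c_{i,p}/m^p\to0$. We obtain the following facts.
\begin{enumerate}[(i)]
\item We have $\|a\|_1=O(t)$ and $\limsup\tn{a/\sqrt t}_t\leq\tn{f_{i,p}}$. If $y$ is heavy, this is at most a constant $C_R$ independent of $\ep$.
\item We have $\limsup\|a'\|\leq\eta(\ep)$. If $y$ is heavy, then $\limsup\tn{a'/\sqrt t}_t\leq\eta(\ep)$. Indeed, $\tau_t(X^{2p}\ind(|X|\leq\ep))$ tends to a multiple of $\ep^{2p-\alpha_i}$, and centering does not increase the $L^2$ norm.
\item If $y$ is light, put $b=m^pa'/\sigma_y(t)$. Then $b$ is centered, and $\|b\|=o(t^{-1/2})$ by \eqref{eq:light}. The term with $\beta_t$ tends to $0$ in $L^2$, again by \eqref{eq:light}. Hence $b\to y$ in $L^2$ if $y$ is square integrable. Otherwise $\|b\|_2\to1$ by slow variation, and $b\to0$ in $L^1$, hence weakly in $L^2$.
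\end{enumerate}
For a letter of colour $0$, let $b$ be the letter itself. We call the $a$'s \emph{jump factors} and the $b$'s \emph{bulk factors}. By (iii), the inner products of bulk factors of one colour converge to those of the corresponding vectors in $H_i$.

Let $w\notin\cB$ be a word. Removing all the parts $a''$ changes $w$ by an operator of $\tau_t$-rank at most $C\max_iR^{-\alpha_i}+o(1)$. What remains is a sum $\sum_Dw_D$ over sets $D$ of positions of nonzero colour. In $w_D$, the letters in $D$ are replaced by $m^pa$ and the other letters of nonzero colour by $m^pa'$.

Suppose first that $w$ has heavy letters, with marking $S$. If $D$ contains a light letter, then $\|w_D\|=o(\Lambda_{w,S})$ by \eqref{eq:norm1} and \eqref{eq:light}. If $D\subsetneq S$, then $\limsup\|w_D\|/\Lambda_{w,S}\leq C_R\,\eta(\ep)$ by \eqref{eq:norm1} and (i)--(iii).

Suppose next that all letters of $w$ are light. If $|D|\geq2$, then $\|w_D\|=o(\Lambda_{w,\{j\}})$ for $j\in D$, as before. For $D=\emptyset$ we use \eqref{eq:norm2}, (ii), (iii) and $\sigma_y=o(m^p)$. They give $\limsup\|w_\emptyset\|/\max_S\Lambda_{w,S}\leq\eta(\ep)$.

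So only the terms in which $D$ is a marking $S$ remain. For these,
\begin{equation}\label{eq:W}
W_{w,S}:=w_S/\Lambda_{w,S}(t)=t^{-(n-1)/2}\,u_0a_1u_1\cdots a_nu_n,
\end{equation}
where the $u_j$ now stand for the corresponding products of bulk factors. Words in $\cB$ contribute $o(\Lambda(t))$ in norm, by Lemma \ref{lem:centering}. Put
\[
P_t^{R,\ep}=\sum\theta_{w,S}W_{w,S},\qquad\widehat P^{R,\ep}=\sum\theta_{w,S}\,\chi^{R,\ep}(w,S).
\]
Given $\delta>0$, choose $R$ large and then $\ep$ small. Then $\widehat P$ is $\delta$-close to $\widehat P^{R,\ep}$. For small $t$, the operator $P/\Lambda(t)$ is $\delta$-close to $P_t^{R,\ep}$ with respect to $\tau_t$.

\emph{Step 2: the jumps become free from the bulk.} Let $W_1,\dots,W_r$ be operators of the form \eqref{eq:W}. Each is $\sqrt t$ times an alternating product of factors $a/\sqrt t$ and $b$, all bounded for $\tn{\cdot}_t$. In particular $\|W_j\|=O(1)$. As in Lemma \ref{lem:norm},
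\[
\tau_t(W_1\cdots W_r)=t^{r/2-1}\sum_\pi\kappa_\pi ,
\]
where the blocks of $\pi$ are monochromatic.

Consider a block of size $q$ that contains both a jump factor and a bulk factor. Estimate one factor $a/\sqrt t$ in $L^1$ and all the others in operator norm. By (i) and (iii), the moment of the block is $o(t^{1-q/2})$, and hence so is its cumulant. By \eqref{eq:count}, the partitions with such a block contribute $o(1)$.

The remaining sum is exactly the one obtained when the jump factors of each colour are moved to a new free copy of their algebra. We realize these copies as follows. The supports of the jump factors have trace $O(t)$. For small $t$ there is thus a commutative probability space $\cA$ containing copies $\tilde a$ of them, with the same joint law within each colour and with disjoint supports for different colours. By \eqref{eq:vague}, the $\tau_t$-moments of the $\tilde a$'s converge to the $\nu$-integrals of the corresponding products of the functions $f_{i,p}$.

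Take Haar unitaries $U_1,\dots,U_k$ such that $\cM,\cA,U_1,\dots,U_k$ are free. Then $\cM$ and the algebras $U_i\cA U_i^*$ are free. So, up to $o(1)$, we may replace each jump factor $a$ of colour $i$ by $U_i\tilde aU_i^*$.

\emph{Step 3: the limit of the moments.} After this replacement, traciality brings $\tau_t(W_1\cdots W_r)$ to the form $\tau_t(z_1\tilde a_1\cdots z_q\tilde a_q)$, with the $z_j$ free from $\cA$. Each $z_j$ is of one of two types:
\[
\text{(I)}\quad U_i^*uu'U_j,\qquad\qquad\text{(II)}\quad t^{-1/2}U_i^*uU_j .
\]
Type (I) occurs at a junction of two $W$'s, and type (II) inside one $W$. Here $u,u'$ are alternating products of bulk factors. They satisfy $\|u\|_2=O(1)$, and $\|u\|=o(t^{-1/2})$ by \eqref{eq:norm2}. By freeness, $\tau(uu')$ converges to the pairing $(u,u')$ of the corresponding vectors of $\cF$.

Both types satisfy $\|z\|=o(1/t)$. Type (I) has $\|z\|_1=O(1)$, and type (II) has $\|z\|_2^2=O(1/t)$. Hence, for every integer $h\geq2$, we have $\|z\|_h^h=o(t^{1-h})$. The only exception is $h=2$ in type (II), where the bound is $O(1/t)$. Since $|\kappa_h(z_1,\dots,z_h)|\leq16^h\prod_j\|z_j\|_h$, the only blocks of $\pi$ that survive in \eqref{eq:NS} are singletons and pairs of type (II).

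A singleton of type (I) contributes $\delta_{ij}\tau(uu')\to\delta_{ij}(u,u')$. A singleton of type (II) contributes $0$, because $i=j$ forces $u$ to be nonempty and hence centered. For the same reason, a pair of type (II) contributes
\[
\tau(U_i^*uU_jU_{i'}^*u'U_{j'})=\delta_{ji'}\delta_{ij'}\tau(uu')\to\delta_{ji'}\delta_{ij'}(u,u').
\]

The limit is therefore formula \eqref{eq:NS} in $\cN_T$, with each element of type (II) replaced by $G_{ij}(u)$ and each element of type (I) by the scalar $\delta_{ij}(u,u')$. This $\delta_{ij}$ can be omitted, since functions of different colours have product zero. The product of the scalars $(u,u')$ is the trace of the product of the operators $\Theta$. Thus
\begin{equation}\label{eq:moments}
\tau_t(W_{w_1,S_1}\cdots W_{w_r,S_r})\to(\omega\otimes\Tr)\big(\chi^{R,\ep}(w_1,S_1)\cdots\chi^{R,\ep}(w_r,S_r)\big).
\end{equation}

\emph{Step 4: conclusion.} Reversing a marked word replaces both $W_{w,S}$ and $\chi^{R,\ep}(w,S)$ by their adjoints. In particular, $P_t^{R,\ep}$ and $\widehat P^{R,\ep}$ are self-adjoint if $P$ is. The operators $P_t^{R,\ep}$ are bounded uniformly in $t$, and their $*$-moments converge by \eqref{eq:moments}. So the spectral measures of $|P_t^{R,\ep}|$ under $\tau_t$, multiplied by $s^2$, converge weakly to the corresponding measure for $|\widehat P^{R,\ep}|$. In the self-adjoint case the same holds without absolute values.

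Now apply \eqref{eq:close} and let $\delta\to0$. The limit is finite because $\widehat P^{R,\ep}$ has finite rank.
\end{proof}

\subsection{Absence of cancellations}\label{sec:nocancel}

Theorem \ref{thm:model} would give no lower bound if $\widehat P$ could vanish. Orthogonality of words cannot be used directly, since heavy letters are not square integrable. We make them bounded by taking finite differences, as in classical symmetrization and decoupling \cite{PG}.

\begin{thm}\label{thm:rank}
The operator $\widehat P$ of Theorem \ref{thm:model} has infinite rank. Consequently, for every admissible centering, $\mu_t(P)/\Lambda(t)$ stays between two positive constants as $t\to0$.
\end{thm}

\begin{proof}
Let $n$ be the largest $|S|$ with $\theta_{w,S}\neq0$, and fix $L\geq1$. For $1\leq j\leq n$, let $\phi_j$ be the involution of $\Omega$ that preserves colour and sign and exchanges
\[
\{(2j-1)L<\ell\leq2jL\}\quad\text{and}\quad\{2jL<\ell\leq(2j+1)L\}
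\]
by translating $\ell$. It is the identity elsewhere. These maps preserve $\nu$ and have disjoint supports. Put $\Delta_jf=f-f\circ\phi_j$. For $E\subset\{1,\dots,n\}$ put $\phi_E=\prod_{j\in E}\phi_j$, so that
\[
f\circ\phi_E=f-\sum_{j\in E}\Delta_jf .
\]

For large $T$, the map $\phi_E$ induces a trace preserving automorphism of the free product $\cN_T$ that fixes the semicircular family. Let $\widehat P^{R,\ep}_E$ be the image of $\widehat P^{R,\ep}$, and put
\[
D_L=\sum_E(-1)^{|E|}\widehat P^{R,\ep}_E .
\]
Only the terms containing every $\Delta_j$ survive in this sum. For small $\ep$ we have $f_{i,p}=\xi_i^p$ on the supports of the $\phi_j$. Hence
\begin{equation}\label{eq:D}
D_L=\sum_{|S|=n}\theta_{w,S}\sum_{\gamma\in\mathfrak S_n}
(\Delta_{\gamma(1)}\xi_{i_1}^{p_1})\,G_{i_1i_2}(u_1)\cdots G_{i_{n-1}i_n}(u_{n-1})\,(\Delta_{\gamma(n)}\xi_{i_n}^{p_n})\otimes\Theta(u_0,u_n).
\end{equation}
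This operator is bounded and does not depend on $R$ or $\ep$.

We claim that $D_L\neq0$. The functions $\Delta_j\xi_i^p$ have integral zero. So the terms of \eqref{eq:D} are alternating products of centered elements of $\cN_T$, and their inner products are, up to a common positive factor, those of the corresponding elementary tensors. Different permutations $\gamma$ give orthogonal terms, because the supports are disjoint.

For fixed $j$, the functions $\Delta_j\xi_i^p$ are linearly independent. Indeed, different colours have disjoint supports. For one colour and one sign of positive measure, they restrict to $\pm(\ell^{-p/\alpha_i}-(\ell+L)^{-p/\alpha_i})$ on an interval. These functions are analytic on $(0,\infty)$ and have different orders of growth at $0$. The light words are linearly independent in $\cF$ as well. Since a marked word is determined by its marked letters and by $u_0,\dots,u_n$, the claim follows.

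Now view $D_L$ in $\cN_T\otimes\Efin(\cF)$ with $T=(2n+1)L$. Under the normalized trace of $\cN_T$, the joint distribution of the elements $L^{p/\alpha_i}\Delta_j\xi_i^p$ and $L^{-1/2}G_{ii'}(u)$ does not depend on $L$. By Lemma \ref{lem:centering}, every nonzero term of \eqref{eq:D} has $\sum_jp_j/\alpha_{i_j}-(n-1)/2=\Gamma$. Hence the normalized distribution of $L^\Gamma D_L$ does not depend on $L$, and
\[
\rank D_L=L\,\rank D_1>0 .
\]

On the other hand, $D_L$ is a signed sum of $2^n$ operators distributed as $\widehat P^{R,\ep}$. For $0<\delta<s$ and suitable $R,\ep$, inequality \eqref{eq:close} gives
\[
(\omega\otimes\Tr)(|D_L|>2^ns)\leq2^n(\omega\otimes\Tr)(|\widehat P^{R,\ep}|>s)\leq2^n(\rank\widehat P+\delta).
\]
Letting $s\to0$ gives $\rank D_L\leq2^n\rank\widehat P$. Letting $L\to\infty$ shows that $\widehat P$ has infinite rank.

The function $(\omega\otimes\Tr)(|\widehat P|>s)$ thus tends to $\infty$ as $s\to0$, and it tends to $0$ as $s\to\infty$. Choose continuity points $s_1<s_2$ at which it is larger and smaller than $1$, respectively. By Theorem \ref{thm:model}, $s_1\leq\mu_t(P)/\Lambda(t)\leq s_2$ eventually along the sequence. Every sequence $t\to0$ has a subsequence to which this applies, which proves the last assertion.
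\end{proof}

\subsection{Homogeneity and proof of the main theorem}

We return to the centering \eqref{eq:Lambda}. For integer indices we need a fact about localizations of polynomials at infinity, due to H\"ormander \cite[Section 10.2]{Hor}. The norm of a polynomial is the Euclidean norm of its coefficients.

\begin{lem}\label{lem:Hor}
Let $Q\neq0$ be a polynomial on $\R^d$. Suppose that $|c_n|\to\infty$, that $c_n/|c_n|\to v$, and that $Q(c_n+\cdot)/\|Q(c_n+\cdot)\|\to Q_\infty$. Then $\partial_vQ_\infty=0$.
\end{lem}

\begin{proof}
By the curve selection lemma, the same limits are attained along a semialgebraic curve $c(r)$ with $|c(r)|=r\to\infty$. Semialgebraic functions have Puiseux expansions at infinity, which can be differentiated termwise. Hence $c'(r)\to v$, the logarithmic derivative of $N(r)=\|Q(c(r)+\cdot)\|$ tends to $0$, and the derivative of the convergent function $Q(c(r)+\cdot)/N(r)$ tends to $0$. By the chain rule, this last derivative also tends to $\partial_vQ_\infty$.
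\end{proof}

\begin{prop}\label{prop:hom}
Assume one of the following:
\begin{enumerate}[\rm(a)]
\item $\lambda_w(c(t))$ does not depend on $t$ whenever $\Gamma(w)=\Gamma$;
\item every $x_i$ of integer index has a pure power tail.
\end{enumerate}
Then $\Lambda$ is regularly varying at $0$ with exponent $-\Gamma$. Each limit in Theorem \ref{thm:model} is a constant multiple of $s^{-1/\Gamma}$, and the constant is positive for $|\widehat P|$.
\end{prop}

\begin{proof}
Fix $q>0$. We first show that
\begin{equation}\label{eq:slow}
\big(\lambda_w(c(qt))-\lambda_w(c(t))\big)\Lambda_{w,S}(t)=o(\Lambda(t))\qquad\text{whenever }\Gamma(w,S)=\Gamma .
\end{equation}
This is trivial under (a). Assume (b), and let $\tau(|x_i|>s)\sim A_is^{-\alpha_i}$ for the integer indices. Then $t\,m_i(t)^{\alpha_i}\to A_i$. By \eqref{eq:vague}, locally uniformly in $q$,
\[
c(qt)-c(t)\to v\log(1/q),\qquad v_i=A_i\big(\rho_i+(-1)^{\alpha_i}(1-\rho_i)\big).
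\]
In particular $c(t)/\log(1/t)\to v$.

For every constant vector $h$, the centering $c(t)+h$ is admissible. Theorem \ref{thm:rank}, applied to both centerings, gives
\[
|\lambda_w(c(t)+h)|\,\Lambda_{w,S}(t)=O(\mu_t(P))=O(\Lambda(t)).
\]
Interpolation at finitely many points $h$ yields $\|\lambda_w(c(t)+\cdot)\|\,\Lambda_{w,S}(t)=O(\Lambda(t))$. Let $\lambda_w\not\equiv0$, and let $Q_\infty$ be a limit point of $\lambda_w(c(t)+\cdot)/\|\lambda_w(c(t)+\cdot)\|$. Then $Q_\infty(v\log(1/q))=Q_\infty(0)$. This is trivial if $v=0$, and follows from Lemma \ref{lem:Hor} otherwise. So \eqref{eq:slow} holds.

By \eqref{eq:slow} and Lemma \ref{lem:centering}, $\Lambda(qt)/\Lambda(t)\to q^{-\Gamma}$. Moreover, sequences $t_n$ and $qt_n$ produce the same coefficients $\theta_{w,S}$. Let $F(s)$ be one of the limits in Theorem \ref{thm:model}. Comparing the two sequences gives $F(s)=q^{-1}F(q^{-\Gamma}s)$ outside a countable set of $s$, hence for all $s$ by right continuity. Therefore $F(s)=F(1)s^{-1/\Gamma}$. Positivity for $|\widehat P|$ follows from Theorem \ref{thm:rank}.
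\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) follows from Theorem \ref{thm:rank} and Lemma \ref{lem:centering}.

For (2), let $s_n\to\infty$. Since $\Lambda$ is regularly varying with nonzero exponent, there are $t_n\to0$ with $\Lambda(t_n)\sim s_n$. Along a subsequence, Theorem \ref{thm:model} and Proposition \ref{prop:hom} give $\tau(|P|>\lambda s_n)/t_n\to C\lambda^{-1/\Gamma}$ for all $\lambda>0$, with $C>0$. Thus $\tau(|P|>\lambda s_n)/\tau(|P|>s_n)\to\lambda^{-1/\Gamma}$ along this subsequence. As $(s_n)$ was arbitrary, (2) follows.

For (3), let $\tau(|x_i|>s)\sim A_is^{-\alpha_i}$. All $\lambda_w$ are constant, all $\sigma_z$ equal $1$, and $m_i(t)\sim(A_i/t)^{1/\alpha_i}$. So $t^\Gamma\Lambda(t)$ has a positive limit, and the limits $\theta_{w,S}$ exist without passing to a subsequence. Put
\[
P^\natural=\sum_{\Gamma(w,S)=\Gamma}\lambda_w\prod_{j\in S}A_{i_j}^{p_j/\alpha_{i_j}}\ \chi(w,S),
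\]
which is a positive multiple of $\widehat P$. Theorem \ref{thm:model} and Proposition \ref{prop:hom} give
\begin{equation}\label{eq:constants}
s^{1/\Gamma}\tau(|P|>s)\to(\omega\otimes\Tr)(|P^\natural|>1)>0,\qquad
s^{1/\Gamma}\tau(\pm P>s)\to(\omega\otimes\Tr)(\pm P^\natural>1),
\end{equation}
the second formula being for $P=P^*$.
\end{proof}

\section{Cyclic monotone and monotone tails}\label{sec:cyclic}

\subsection{One big jump}

If all markings are singletons, no semicircular element appears in \eqref{eq:chi}. The model is then the cyclic monotone tensor model of \cite{CLS}, with the whole free product in the role of the bulk algebra. The tail reduces to the eigenvalues of finite matrices.

Expand $P$ with $c=0$. For each variable $x_i$ that occurs, let $p_i$ be the largest $p$ such that $y_{i,p}$ occurs. Put $\beta_i=\alpha_i/p_i$ and
\[
K_i=\sum_w\lambda_w\sum_{w=u\,y_{i,p_i}u'}\Theta(u,u'),
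\]
where the inner sum runs over the occurrences of $y_{i,p_i}$ in $w$. Under the hypothesis below, $K_i$ is an operator of finite rank on $L^2(\cM)$.

\begin{thm}\label{thm:onejump}
Let $P\in\cP\setminus\cB$. Assume that every letter in its expansion is square integrable, or that every word in it has at most one letter of nonzero colour. Then, as $s\to\infty$,
\[
\tau(|P|>s)\sim\sum_i\Tr\big(|K_i|^{\beta_i}\big)\,\tau(|x_i|^{p_i}>s).
\]
If $P=P^*$, then the $K_i$ are self-adjoint and
\[
\tau(P>s)=\sum_i\Big[\Tr\big((K_i)_+^{\beta_i}\big)\,\tau(x_i^{p_i}>s)+\Tr\big((K_i)_-^{\beta_i}\big)\,\tau(x_i^{p_i}<-s)\Big]+o\big(\tau(|P|>s)\big).
\]
\end{thm}

\begin{proof}
In both cases the coefficients of the words outside $\cB$ do not depend on $c$, and every $\Lambda_{w,S}$ equals some $m_i^p$. Given $s_n\to\infty$, choose $t_n$ with $\Lambda(t_n)\sim s_n$, which is possible by Proposition \ref{prop:hom}(a). Pass to a subsequence along which $m_i(t_n)^{p_i}/\Lambda(t_n)\to\theta_i$. The $\theta_i$ are finite and not all zero. Lower powers are negligible, so
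\[
\widehat P=\sum_i\theta_i\,\xi_i^{p_i}\otimes K_i .
\]
The summands have orthogonal supports. Each $K_i$ is nonzero, by linear independence of the light words. Theorem \ref{thm:model} gives
\[
\tau(|P|>s_n)/t_n\to\sum_i\theta_i^{\beta_i}\,\Tr\big(|K_i|^{\beta_i}\big)>0,
\]
while $\tau(|x_i|^{p_i}>s_n)/t_n\to\theta_i^{\beta_i}$ by \eqref{eq:vague}. This proves the first formula. The second follows in the same way after diagonalizing $K_i$.
\end{proof}

\subsection{The monotone weight from a limit swap}

In \cite{CLS} the monotone weight is obtained from partial traces by exchanging two limits. The same exchange has a meaning for tails: it measures how much of the tail of $P$ lies in the top spectral subspaces of $x_i$. Put $e_{i,L}=\ind(|x_i|\geq m_i(Lt))$. This projection equals $1$ when $Lt\geq1$.

\begin{thm}\label{thm:swap}
In the setting of Theorem \ref{thm:model}, let $P=P^*$ and $F\in C_c(\R\setminus\{0\})$. Then
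\begin{align*}
\lim_{t\to0}\lim_{L\to\infty}\tau_t\big(e_{i,L}\,F(P/\Lambda(t))\big)&=(\omega\otimes\Tr)\big(F(\widehat P)\big),\\
\lim_{L\to\infty}\lim_{t\to0}\tau_t\big(e_{i,L}\,F(P/\Lambda(t))\big)&=(\omega\otimes\psi)\big(\ind_{\Omega_i}F(\widehat P)\big).
\end{align*}
\end{thm}

\begin{proof}
The first line follows from Theorem \ref{thm:model}. For the second, fix $L$. The projection $e_{i,L}$ differs from $e=\ind(|X_i|>L^{-1/\alpha_i})$ by an operator of $\tau_t$-rank $o(1)$.

Steps 2 and 3 of the proof of Theorem \ref{thm:model} use three properties of jump factors: they are bounded functions of $X_i$, their supports have trace $O(t)$, and they satisfy \eqref{eq:vague}. So $e$ may be included among the operators $W$ in \eqref{eq:moments}, with model
\[
\hat e=\ind_{\Omega_i\cap\{\ell<L\}}\otimes\Theta(1,1).
\]
Hence $\tau_t(e\,H(P_t^{R,\ep}))\to(\omega\otimes\Tr)(\hat e\,H(\widehat P^{R,\ep}))$ for every continuous $H$.

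Take $H(s)=(z-s)^{-1}$ with $z\notin\R$. By the resolvent identity, passing to a $\delta$-close self-adjoint operator changes either side by at most $C_{z,L}\,\delta$, for $\delta\leq1$. Thus the convergence also holds for $P/\Lambda(t)$ and $\widehat P$. Resolvents span a dense subspace of $C_0(\R)$, and $\tau_t(e)$ is bounded, so it holds for $H=F$.

Finally, $F(\widehat P)$ is bounded and has finite rank, and $\hat e$ increases to $\ind_{\Omega_i}\otimes\Theta(1,1)$ as $L\to\infty$.
\end{proof}

\subsection{Examples}

\emph{One jump.} Let $x\geq0$ have any index $\alpha$, and let $b=b^*\in\cB$ satisfy $\tau(b)=0$ and $\tau(b^2)=1$. For $x+bxb$, the operator $K=\Theta(1,1)+\Theta(b,b)$ is a projection of rank two. For $xb+bx$, the nonzero eigenvalues of $K$ are $\pm1$. Hence
\[
\tau(x+bxb>s)\sim2\,\tau(x>s),\qquad\tau(\pm(xb+bx)>s)\sim\tau(x>s).
\]
The factors are the eigenvalue multiplicities in the example of \cite{CLS}.

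Next let $x,y$ be free and square integrable, with indices $\alpha,\alpha'$. For the commutator $\mathrm i(xy-yx)$, the operator attached to $x$ has nonzero eigenvalues $\pm\operatorname{Var}(y)^{1/2}$, and symmetrically for $y$. Therefore
\[
\tau\big(\mathrm i(xy-yx)>s\big)\sim\operatorname{Var}(y)^{\alpha/2}\,\tau(|x|>s)+\operatorname{Var}(x)^{\alpha'/2}\,\tau(|y|>s).
\]

\emph{Several jumps.} Let $x_1,x_2$ be free standard Cauchy variables. Then $c(t)=0$ by symmetry, and the model of $x_1x_2+x_2x_1$ is
\[
\big(\xi_1G_{12}(1)\xi_2+\xi_2G_{21}(1)\xi_1\big)\otimes\Theta(1,1).
\]
By Proposition \ref{prop:hom}, $\tau(|x_1x_2+x_2x_1|>s)\sim Cs^{-2/3}$ with $C>0$. In the same way, $\tau(|x_1x_2x_1|>s)\sim C's^{-1/2}$ with $C'>0$.

\emph{Failure of regular variation.} The hypothesis of Theorem \ref{thm:main}(2) cannot be omitted. Let $\phi(v)=\sqrt{1+v}\,\sin\sqrt{1+v}$ for $v\geq0$. Then $|\phi'|\leq1$, $|\phi''|\leq3/4$ and $\phi''\to0$. So the functions
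\[
m_1(t)=\frac2t,\qquad m_2(t)=\frac{2+\phi'(\log(1/t))}{t},\qquad m_3(t)=\frac1{t^2}\qquad(0<t<1)
\]
are strictly decreasing and regularly varying. They define free positive variables $x_1,x_2,x_3$ of indices $1,1,1/2$. We have $c_2(t)-c_1(t)=\phi(\log(1/t))-\phi(0)$, and
\[
P:=x_3(x_2-x_1)x_3=x_3y_{2,1}x_3-x_3y_{1,1}x_3+(c_2-c_1)x_3^2 .
\]
By Theorem \ref{thm:main}(1), $t^4\mu_t(P)$ is comparable to $1+|\phi(\log(1/t))|$.

If the tail of $|P|$ were regularly varying, $t^4\mu_t(P)$ would be slowly varying. Then
\[
\limsup_{v\to\infty}\frac{1+|\phi(v+h)|}{1+|\phi(v)|}
\]
would be bounded uniformly in $h>0$. But along $v=(\pi n)^2-1$ the ratio tends to $1+h/2$.

\subsection{Concluding remarks}

Let us compare these results with the earlier ones. For $P=x_1+\dots+x_k$ we have $K_i=\Theta(1,1)$, and Theorem \ref{thm:onejump} gives the tail equivalence of \cite{HM}. For $P=bxb^*$, the operator $K$ has the single nonzero eigenvalue $\tau(b^*b)$. This gives the free Breiman lemma of \cite{KS} for a bounded factor. The phase transition of \cite{KS} corresponds to the word $x_1\cdots x_k$, whose letters become heavy when the index drops below $2$.

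Those papers also treat the index $0$, and \cite{KS} treats non-integer convolution powers. Neither is covered here. Our statements concern free variables, and we make no claim about the extreme eigenvalues of matrices of finite size.

Finally, formula \eqref{eq:chi} shows the role of the ideal $J$ of \cite{CLS}. A word with $n$ jumps is smaller than the product of its jumps by the factor $t^{(n-1)/2}$. For $n\geq2$ it is therefore invisible to both the cyclic monotone and the monotone weight. A heavy letter gains more than the factor $t^{1/2}$ that it costs, and so words in $J$ can determine the tail.

\end{document}
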